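# A Decidable Dichotomy for Sequential Decoding of Constraint Problems with 1-WL Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural solvers often build a solution one variable at a time, rerunning a message-passing network after each assignment. We determine which constraint satisfaction problems can be solved in this way. We consider decoders that never retract an assignment, distinguish variables no better than the 1-dimensional Weisfeiler–Leman test (1-WL), and break ties uniformly at random. For every finite template, exactly one of two cases holds. Either a polynomial-time rule based on linear programming solves every satisfiable instance, or there are satisfiable $n$-variable instances on which every such decoder succeeds with probability $2^{-\Omega(n)}$, whatever its depth, width and variable order. It is decidable which case holds. The first case implies bounded width, but the converse fails. It includes 2-SAT, whose satisfiability 1-WL cannot decide, and among loopless graph templates it includes exactly the bipartite ones. No complexity assumption is used.

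## 1 Introduction

A message-passing network gives the same output to nodes that 1-WL does not distinguish, so in one pass it cannot even 2-color an edge. Sequential decoding is a common remedy. The solver commits to one value, records it in the input, and runs the network again. Pellizzoni & Weber (2026) combine this idea with color equivariance in Scone, a model for graph coloring. They prove that it can color cover-amenable graphs of bounded size, and cycles, bipartite graphs and chordal graphs of bounded degree. They close by asking which symmetries can be exploited in other combinatorial problems.

Their results give sufficient conditions on the input graph. The reach of sequential decoding itself is harder to determine, because every assignment has two effects. It may destroy satisfiability. It also singles out a variable, after which 1-WL may identify the whole instance, and a large enough network can then solve it by table lookup. A few harmless assignments might therefore unlock even an NP-hard problem. We settle the worst-case question for every finite constraint language.

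**Related Work.** Butti & Dalmau (2021) show that anonymous synchronous message passing decides a constraint satisfaction problem (CSP) exactly when its template has symmetric polymorphisms of all arities. These are the templates solved by the basic linear program (Kun et al., 2012). Their model has no mechanism for breaking ties. Peltonen & Wattenhofer (2026) prove WL lower bounds for Boolean satisfiability, with consequences for solvers that set variables sequentially. Our setting is a classification over all finite templates. We rely on the theory of bounded width of Barto & Kozik (2014; 2016). Appendix B credits further sources of our techniques.

**Contributions.** We identify a finite obstruction to decoding, which we call a *trap*. For 1-WL decoders without backtracking, we prove the following.

- Without traps, one explicit polynomial-time rule always succeeds. With a trap, every decoder has exponentially small success probability on some satisfiable instances (Theorem 1).
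- Every template without bounded width has a trap (Theorem 2).
- The existence of a trap is decidable (Theorem 3).

We also show that the moves of our rule are governed by a hidden symmetry group (Proposition 1), and we list the decodable Boolean and graph templates (Corollaries 1 and 2).

## 2 Preliminaries

**Constraint satisfaction.** A *template* is a finite set with finitely many nonempty relations on it. An *instance* consists of finitely many variables and constraints $c=R(x_1,\dots,x_r)$. A *solution* is an assignment satisfying all constraints. A *pin* is an additional requirement $x=a$.

Every template retracts onto its *core*, which has the same satisfiable instances and whose endomorphisms are all automorphisms. Throughout, $\mathbf A$ denotes the core and $A$ its domain. A *polymorphism* is an operation on $A$ preserving all relations. It is *idempotent* if it maps $(a,\dots,a)$ to $a$ for every $a$. A *subalgebra* is a nonempty subset of some $A^r$ closed under all idempotent polymorphisms. Singletons, projections of subalgebras, and nonempty solution sets of constraints given by subalgebras are subalgebras.

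**Bounded width.** A *$k$-position* is a list of at most $k$ variable–value pairs. It is *dead* if it gives a variable two values, violates a pin, or violates a constraint whose variables it all assigns. Inductively, it is *refutable* if one of the following holds:

- it is dead;
- deleting a pair gives a refutable position;
- it has fewer than $k$ pairs and, for some variable $v$, adding $(v,a)$ gives a refutable position for every $a\in A$.

The template has *bounded width* if, for some $k$, the empty position is refutable in every unsatisfiable instance of $\mathbf A$ with pins. Instances with pins are then solvable in polynomial time. Bounded width is decidable, and $k$ can be taken to be the maximum of 3 and the largest arity (Barto, 2016; Barto & Kozik, 2016, Theorems 3.3 and 3.7).

**Decoders.** A *state* is an instance with a partial assignment. Its factor graph has variable nodes labeled by their values, if any, constraint nodes labeled by their relations, and edges labeled by positions. The classes of its stable 1-WL partition are the *cells*. They form the coarsest partition that respects labels and is *equitable*: nodes in one class have equally many edges of each label into each class.

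A *decoder* starts from the empty assignment. At each step it names a cell of unassigned variables and a value, and a uniformly random variable of that cell receives the value. The decoder may be randomized, and may choose the cell and the value with full knowledge of the instance and the history.

This covers message-passing networks of any depth and width, with or without global readouts, decoded by sampling or by argmax with uniform ties. It covers Scone at decoding width one with uniform ties. It does not cover node identifiers, random node features, backtracking or beam search.

## 3 Sequential Decoding and Symmetries

### 3.1 Safe values

A decoder cannot control which variable of a cell it assigns. It therefore needs a value that works whatever that variable holds in an unknown solution. Averaging a solution over cells gives a point of the basic linear program, which suggests the following definitions.

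A *fractional solution* $\lambda$ of an instance $Q$ consists of a distribution $\lambda_x$ on $A$ for each variable and a distribution $\lambda_c$ on $R$ for each constraint $c=R(x_1,\dots,x_r)$. The $j$-th marginal of $\lambda_c$ must be $\lambda_{x_j}$. We write $B_x$ and $B_c$ for the supports. A variable is *fixed* if $|B_x|=1$ and *free* otherwise.

A *recoloring* is a family of maps $f_x:B_x\to A$, equal to the identity at fixed variables, such that

$$(f_{x_1}(t_1),\dots,f_{x_r}(t_r))\in R\qquad\text{for all } c=R(x_1,\dots,x_r)\text{ and } t\in B_c .$$

Recolorings are the solutions of an instance with pins, denoted $Q^{\uparrow}$, whose variables are the pairs $(x,b)$ with $b\in B_x$.

A value $a$ is **safe** for $x$ if, for every $b\in B_x$, some recoloring has $f_x(b)=a$. The pair $(Q,\lambda)$ is a **trap** if it has a free variable and no free variable has a safe value. Both notions depend only on the supports.

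For example, 3-coloring has a trap with five variables. Let $z_1,z_3$ be fixed to colors $1,3$. Let $w,x,y$ be uniform on $\{1,2,3\}$, $\{1,2\}$ and $\{2,3\}$. Take the constraints

$$w\ne w,\qquad x\ne w,\qquad y\ne w,\qquad x\ne z_3,\qquad y\ne z_1 .$$

Each has a distribution with these marginals that is supported on all available pairs of distinct colors. The first constraint makes $f_w$ a permutation. The next two make $f_x$ and $f_y$ its restrictions, and the last two force it to fix $3$ and $1$. The identity is thus the only recoloring.

**Lemma 1.** *If $Q$ has a fractional solution obeying given pins, it has a rational maximal one, whose supports contain those of all the others. It can be found in polynomial time, and its supports are subalgebras. A trap remains a trap when $\lambda$ is replaced by a maximal solution for the pins given by its fixed variables.*

### 3.2 Hidden symmetries

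For a maximal solution, the recolorings form a finite monoid under composition. Choose $f^\circ$ with $f^\circ f^\circ=f^\circ$ whose total image is smallest, and put $O_x=f^\circ_x(B_x)$. Intuitively, $f^\circ$ rounds the fractional solution as far as possible, and $O_x$ is the remaining ambiguity.

**Proposition 1.** *For a maximal fractional solution, the recolorings $f^\circ f f^\circ$ act as a group of permutations on each $O_x$. The variable $x$ has a safe value if and only if this action on $O_x$ is transitive.*

A safe move therefore exists exactly when the ambiguity that rounding cannot remove is a symmetry. Permutations of unused colors are one source of such symmetries. In general the group depends on the instance, and it can be nontrivial when the template has no nontrivial automorphism.

## 4 The Dichotomy

### 4.1 A universal decoder

The *quotient* of a state has one variable per variable cell, one constraint per constraint cell, and pins given by the assigned values. The **LP rule** scores an unassigned variable $v$ as follows.

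1. Take the connected component of the quotient that contains the cell $[v]$.
2. Compute a maximal fractional solution of it.
3. Give $(v,a)$ score 1 if $a$ is safe for $[v]$, and score 0 otherwise.

The scores depend only on the stable 1-WL color of $v$. On instances of any bounded size, they can therefore be realized by a message-passing network (Morris et al., 2019; Xu et al., 2019).

**Theorem 1.** *For every finite template, with core $\mathbf A$, the following hold.*

1. *If $\mathbf A$ has no trap, the LP rule runs in polynomial time. On every satisfiable instance, repeatedly assigning an arbitrary pair of score 1 never gets stuck and ends in a solution.*
2. *If $\mathbf A$ has a trap, there is a family of satisfiable instances, with $n\to\infty$ variables and $O(n)$ constraints, on which every decoder succeeds with probability $2^{-\Omega(n)}$.*

We call a template *decodable* in the first case. In the second case, $2^{o(n)}$ restarts also fail with high probability. Thus, if any decoder solves all satisfiable instances of a template with probability $2^{-o(n)}$, the LP rule solves all of them with certainty.

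### 4.2 Decodability is decidable

Theorem 1 allows unlimited computation, so complexity theory does not by itself restrict the decodable templates. Nevertheless, all of them are tractable.

**Theorem 2.** *If a finite template does not have bounded width, its core has a trap.*

Such a template can express linear equations, but only through auxiliary variables. The proof must ensure that none of these offers a safe move.

The definition of a trap gives no bound on its size. We show that, under bounded width, the possible supports are determined by order comparisons between probabilities. The search for a trap then becomes an emptiness problem for an automaton with ordered registers.

**Theorem 3.** *There is an algorithm that decides, given a finite template, whether it is decodable.*

## 5 Examples

**Corollary 1.** *A Boolean template is decodable if and only if it is 0-valid, 1-valid, Horn, dual Horn, or bijunctive (definable by 2-clauses).*

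These are the tractable classes of Schaefer (1978), apart from linear equations. For 2-SAT, one may take the variables in any order and round the current maximal solution of the quotient to the nearer value, choosing arbitrarily at $1/2$. Thus 1-WL finds solutions of all satisfiable 2-SAT instances, although it cannot tell which instances are satisfiable.

**Corollary 2.** *A loopless undirected graph with at least one edge is a decodable template if and only if it is bipartite. Otherwise, the hard instances can be taken to be simple undirected graphs.*

**Bounded width is not sufficient.** Take the constraints $y=\sigma(x)$ for all permutations $\sigma$ of three values. This template has a majority polymorphism, and hence bounded width. A single uniform variable with all six loops is a trap, because only the identity commutes with all permutations.

If only the three cyclic shifts are allowed, the template is decodable. Each component of a fractional solution is then entirely fixed or entirely free, and shifting a free component is a recoloring.

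**Polymorphisms do not determine decodability.** On $\{0,1\}\sqcup\{0,1\}^2$, take disequality of bits and the relation $p=(x,y)$. Unconstrained variables have safe values. If a constrained variable is free, then so is some bit variable. The recolorings used for 2-SAT in Appendix C.3, applied to each coordinate, give that bit a safe value. So there is no trap.

Now add the relations $p_1\ne q_1$ and $p_1\ne q_2$ on pairs. They are definable from the old ones, so the polymorphisms do not change. A uniform pair variable with both loops is a trap, since its only recolorings are the identity and the flip of both bits.

## 6 Conclusions

In the worst case, sequential 1-WL decoding solves a finite template exactly when LP rounding and the breaking of hidden symmetries always allow another step. This condition is decidable, and when it holds a single polynomial-time rule suffices. When it fails, additional depth, width or training cannot help.

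# Appendix

## A Limitations and Future Work

Our results concern exact solutions in the worst case. The hard instances contain up to $|A|$ variables of degree $\Theta(n)$, and all other variables have bounded degree. The network realizing the LP rule may depend on the instance size. We do not determine the complexity of the decision problem in Theorem 3. The corresponding classifications for networks of fixed depth and for beam search are not addressed here.

## B Additional related work

Hiding information from WL in linear equations goes back to Cai et al. (1992). Our treatment of 2-SAT is related to the persistency of half-integral linear programs (Nemhauser & Trotter, 1975). Brady & Mui (2021) discuss connections between the basic linear program and weak consistency conditions. Proposition 2 below is a statement of this kind, in which we need to prescribe the entire support. Lemma 2 uses the completion of partial permutations from Hall (1949). Lemma 3 is in the spirit of the separability theorem of Ribes & Zalesskii (1993), but we prove it directly.

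## C Proofs

### C.1 Section 3

**Proof of Lemma 1.** The fractional solutions obeying the pins form a rational polytope. Maximize each coordinate and average the optimizers to obtain a maximal solution.

Apply an idempotent polymorphism to independent samples from each $\lambda_x$ and each $\lambda_c$. The resulting distributions form a fractional solution obeying the pins. By maximality, the supports are closed under the polymorphism.

For the last claim, the fixed variables stay the same, and recolorings for the larger supports restrict to recolorings for the smaller ones. Hence no value becomes safe. ∎

**Proof of Proposition 1.** The image of $\lambda$ under a recoloring is a fractional solution obeying the pins. By maximality, recolorings map each $B_x$ and each $B_c$ into itself, so they form a monoid.

Every element of a finite monoid has an idempotent power. Thus $f^\circ$ has the smallest total image among all recolorings. The image of $f^\circ ff^\circ$ lies in that of $f^\circ$, so the two are equal, and $f^\circ ff^\circ$ permutes every $O_x$. These permutations are closed under composition and hence form a group.

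Suppose that $a$ is safe for $x$. Then $a\in B_x$. For $b\in O_x$, choose $f$ with $f_x(b)=a$. The map $f^\circ ff^\circ$ sends $b$ to $f^\circ_x(a)$, which does not depend on $b$. So the action is transitive.

Conversely, if the action is transitive, then $f^\circ$ followed by a suitable group element sends any $b\in B_x$ to any prescribed $a\in O_x$. ∎

### C.2 Section 4

**Proof of Theorem 1, part 1.** The stable color of $v$ describes its unfolding tree. This determines the cells reachable from $v$ and their incidences, and hence the scores.

Consider a state that extends to a solution $h$ with values in $A$. Let $Q$ be a component of the quotient containing an unassigned cell. For a constraint cell and a position $j$, the $j$-th variables of its constraints lie in one cell, and every variable of that cell occurs there equally often. The empirical distributions of $h$ on the cells therefore form a fractional solution of $Q$ obeying the pins. In particular, the maximal supports contain all values and tuples used by $h$.

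*A pair of score 1 exists.* If an unassigned cell of $Q$ is fixed, its value is safe by the identity recoloring. Otherwise $Q$ has a free variable. As $Q$ is not a trap, some free variable has a safe value, and free variables are unassigned.

*Every pair of score 1 preserves extendability.* Let $a$ be safe for $[v]$ in $Q$. Choose a recoloring with $f_{[v]}(h(v))=a$. Replace $h(u)$ by $f_{[u]}(h(u))$ for all $u$ whose cell lies in $Q$. The result is a solution that extends the state and maps $v$ to $a$.

Correctness follows by induction. By Theorem 2, proved independently below, $\mathbf A$ has bounded width. Safety is tested by solving $Q^\uparrow$ with one more pin for each $b$, so the rule runs in polynomial time. ∎

**Proof of Theorem 1, part 2.** Take a trap $(Q,\lambda)$ with $\lambda$ rational. Identify fixed variables with equal values and add missing ones, so that there is exactly one fixed variable $z_a$ for each $a\in A$. Call these the *anchors*. Merge identical constraints by averaging their distributions, and delete constraints that involve only anchors. These steps do not affect the recolorings of the free variables.

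*One block.* Let $N$ be a common denominator of $\lambda$, and let $s=N\cdot N!$. For each free $x$ and $b\in B_x$, create a set $V_{x,b}$ of $sN\lambda_x(b)$ variables, identified with a cyclic group. Put $V_x=\bigcup_bV_{x,b}$.

For each $c=R(x_1,\dots,x_r)$ and $t\in B_c$, we create $R$-constraints. At a fixed position they use the anchor, and at a free position $j$ they use a variable of $V_{x_j,t_j}$. If there is only one free position, we create all such constraints.

If there are several, consider the product of the corresponding cyclic groups. It has at least $s^2$ elements, and the order of the subgroup $\Delta$ generated by $(1,\dots,1)$ divides $sN!$. We may therefore take exactly $s^2\lambda_c(t)$ tuples forming a union of cosets of $\Delta$ that includes $\Delta$. Each variable of $V_{x_j,t_j}$ occurs at position $j$ in $N!\,\lambda_c(t)/\lambda_{x_j}(t_j)$ of them. Summing over $t$ gives $N!$.

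Call the resulting instance $Y$, and let $|Y|$ be its number of variables. It has two properties.

- For every $c$ and every free position $j$, all variables of $V_{x_j}$ occur equally often at position $j$ in the constraints created from $c$.
- The anchors and the zero elements of the sets $V_{x,b}$ carry a copy of $Q^\uparrow$.

*The instance.* Let $X_m$ consist of $m$ copies of $Y$ sharing the anchors, together with $R(z_{a_1},\dots,z_{a_r})$ for every tuple of every relation $R$ of $\mathbf A$. It has $\Theta(m)$ variables and $O(m)$ constraints. Mapping $z_a$ to $a$ and $V_{x,b}$ to $b$ gives a solution.

Suppose that a copy has no assigned variable other than anchors. Form one class from each of its sets $V_x$, and one from the constraints it creates from each $c$. Make all other nodes singletons. This partition respects labels and is equitable. Hence each $V_x$ of this copy lies within one cell.

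*The success probability.* Let $\tau$ be a retraction of the template onto $\mathbf A$. For any solution $h$, the map $\sigma(a)=\tau(h(z_a))$ is an automorphism of $\mathbf A$. On every embedded copy of $Q^\uparrow$, the assignment $\sigma^{-1}\tau h$ is a recoloring.

Fix $\sigma$, and consider a step that assigns the first non-anchor variable of some copy. Condition on the past, on the value $a$, and on the copy and the set $V_x$ containing the variable. The variable is then uniform in $V_x$. Since $\sigma^{-1}\tau(a)$ is not safe, there is $b\in B_x$ that no recoloring maps to it. With probability at least $1/|Y|$, the variable is the zero of $V_{x,b}$, and then no solution inducing $\sigma$ remains.

There are $m$ such steps. A union bound over $\sigma$ bounds the success probability by $|A|!\,(1-1/|Y|)^m$. ∎

For Theorem 2 we use two known facts.

**Fact 1** (Barto & Kozik, 2016, Theorem 3.8). *If $\mathbf A$ lacks bounded width, there are a subalgebra $B\subseteq A$, a nontrivial finite abelian group $M$, and a surjection $\eta:B\to M$ with the following property. For every linear equation over $M$ with integer coefficients, the preimage of its solution set is empty or a subalgebra.*

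The cited statement concerns equations in three variables, from which longer ones are definable.

**Fact 2** (Geiger, 1968; see Barto & Kozik, 2016, Theorem 2.8). *A subalgebra of $A^q$ in which no two coordinates always agree is the projection, onto $q$ distinct variables, of the solution set of an instance with pins.*

**Proof of Theorem 2.** Take $B,M,\eta$ from Fact 1. Shrink $B$ so that no proper subalgebra of it maps onto $M$.

A *gadget* of arity $q$ and value $g\in M$ is an instance with pins and $q$ distinguished *terminals*. In its solutions the terminals must take values in $B$, and the set of their $\eta$-images must be exactly $\{m\in M^q:\sum_im_i=g\}$. Facts 1 and 2 give gadgets of every arity $q\ge3$.

A gadget is *saturated* if pinning any unpinned nonterminal to any value destroys this property. Every gadget can be saturated by adding pins.

*Claim 1. If $q\ge2$, pinning a terminal to any $b\in B$ gives a gadget of arity $q-1$ and value $g-\eta(b)$ on the other terminals.*

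Consider the first terminal, and fix $m_2,\dots,m_q$ with sum $g-\eta(b)$. Take the solutions in which terminals $2,\dots,q-1$ have images $m_2,\dots,m_{q-1}$. Their values at the first terminal form a subalgebra that maps onto $M$. By minimality, this subalgebra is $B$, so it contains $b$. In the corresponding solution the last terminal has image $m_q$. This proves the claim.

By iteration, any $q-1$ terminals can be given arbitrary values in $B$.

*Claim 2. If $q\ge|B|+2$, some distribution with full support on the solutions of the gadget makes every terminal uniform on $B$.*

Otherwise, by separation, there are functions $\varphi_i:B\to\mathbb R$ of mean zero, not all zero, such that $\sum_i\varphi_i(b_i)\le0$ for the terminal values of every solution. Let $\beta_i=\max\varphi_i\ge0$, and assume that $\beta_q$ is the smallest. Then $\min\varphi_q\ge-|B|\beta_q$. Give the first $q-1$ terminals maximizing values. The sum is at least $\sum_{i<q}\beta_i-|B|\beta_q>0$, a contradiction.

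*The trap.* Let $\Gamma$ be a saturated gadget of arity $q=|B|+3$ and value $0$. For each $b\in B$, obtain $\Gamma_b$ by pinning the first terminal of $\Gamma$ to $b$ and saturating. It has $q-1$ terminals.

Take disjoint copies of $\Gamma$ and all the $\Gamma_b$, and identify all their terminals into one variable $x$. The distributions of Claim 2 give a fractional solution of this instance. In it, $\lambda_x$ is uniform on $B$ and the pinned variables are fixed.

A recoloring $f$ turns each solution of each gadget into a solution of the same gadget, acting by $f_x$ on the terminals. In particular $f_x(B)\subseteq B$. Put $\psi(b)=\eta(f_x(b))-\eta(b)$.

Take a solution of $\Gamma_b$ with terminal values $b_2,\dots,b_q$. It is also a solution of $\Gamma$, with terminal values $b,b_2,\dots,b_q$. The two gadgets give

$$\sum_{i\ge2}\psi(b_i)=0\qquad\text{and}\qquad\psi(b)+\sum_{i\ge2}\psi(b_i)=0 .$$

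So $\psi=0$, and every recoloring preserves $\eta$. As $|M|\ge2$, the variable $x$ is free and has no safe value.

Finally, let $w$ be an unpinned nonterminal of a gadget, and let $a\in A$. By saturation, some image $m$ is attained by a solution $h$ of that gadget but by no solution with $w=a$. Every recoloring turns $h$ into a solution with image $m$. Hence $f_w(h(w))\ne a$ for all $f$. Since $h(w)\in B_w$, the value $a$ is not safe for $w$. ∎

### C.3 Section 5

**Proof of Corollary 1.** A 0-valid or 1-valid template has a one-element core, and so no trap. Every other Boolean template is a core.

Horn relations are closed under coordinatewise minimum. The constant maps $f_x=\min B_x$ then form a recoloring, so every variable has a safe value. The dual Horn case is symmetric.

For a bijunctive template and $\delta\in\{0,1\}$, define

$$f^\delta_x(b)=\begin{cases}1&\text{if }\lambda_x(1)>1/2,\\0&\text{if }\lambda_x(1)<1/2,\\ b\oplus\delta&\text{if }\lambda_x(1)=1/2.\end{cases}$$

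Consider a 2-clause in the definition of a constraint $c$. The probabilities of its literals sum to at least 1. If one exceeds $1/2$, then $f^\delta$ makes that literal true. Otherwise both equal $1/2$. Then exactly one literal is true in each tuple of $B_c$, and this remains so after flipping both. Unit clauses concern fixed variables. Thus $f^0$ and $f^1$ are recolorings, and every variable has a safe value.

In all remaining cases, every idempotent polymorphism is affine over $\mathbb Z_2$ (Post, 1941). The conclusion of Fact 1 then holds with $\eta$ the identity, and the proof of Theorem 2 gives a trap. ∎

**Proof of Corollary 2.** A bipartite graph with an edge has core $K_2$, which is bijunctive. The core of a nonbipartite loopless graph, with pins, primitively positively interprets $K_3$ (Bulatov, 2005). It therefore lacks bounded width, and Theorem 2 applies.

To obtain undirected instances, add the reverse of each constraint of the trap before merging. Reversal then pairs up the pairs $(c,t)$, with no fixed point because $t_1\ne t_2$. Choose mutually reversed tuples for the two members of each pair. The instance $X_m$ is then a simple undirected graph. ∎

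### C.4 Proof of Theorem 3

If $\mathbf A$ lacks bounded width, Theorem 2 gives the answer. We assume bounded width throughout this section.

A *support system* on $Q$ consists of subalgebras $B_x\subseteq A$ and $B_c\subseteq R$ such that each projection $\pi_j$ maps $B_c$ onto $B_{x_j}$. A *ranking* gives an integer $\rho(y,S)$ to every variable or constraint $y$ and every nonempty $S\subseteq B_y$. It must be strictly increasing under inclusion and satisfy

$$\rho(c,\pi_j^{-1}S)=\rho(x_j,S).$$

**Proposition 2.** *If $\mathbf A$ has bounded width, a support system is the system of supports of a fractional solution if and only if it has a ranking.*

One direction follows by numbering the probabilities $\lambda_y(S)$ in increasing order. For the other, we construct solutions of finite covers.

**Networks.** A *network* is a finite simple graph $G$ with a subalgebra $B_y$ at each vertex. Each edge $yz$ carries a subalgebra of $B_y\times B_z$ that projects onto both factors. A *cover* replaces all vertices by equally many copies and each edge by a perfect matching, keeping the domains and relations.

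For a directed edge $e=(y,z)$ and nonempty $S\subseteq B_y$, let $S+e$ be the set of neighbors of $S$ in $B_z$. We extend this notation to walks, and write $\bar e$ for the reverse of $e$. Draw an *arc* $(y,S)\to(z,S+e)$. It is *tight* if $S+e+\bar e=S$, and *strict* otherwise. The reverse of a tight arc is a tight arc.

A network is *reversible* if no directed cycle contains a strict arc. It is *untwisted* if no path of tight arcs joins two different sets at the same vertex.

**Fact 3** (Barto & Kozik, 2016, Lemma 5.4 and Theorem 5.5). *Under bounded width, every reversible untwisted network has a solution.*

Such networks are their weak Prague instances. The domains can all be placed in one power of $A$ by repeating coordinates, and bounded width passes to powers as in their Proposition 4.1.

**Lemma 2.** *Every network has a finite untwisted cover. Covers of reversible networks are reversible.*

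*Proof.* Embed the subsets of each $B_y$ in a common finite set $\Omega$. The tight arcs over $e$ form a partial bijection of $\Omega$. Extend it to a permutation $g_e$, with $g_{\bar e}=g_e^{-1}$. Take the vertices $(y,\gamma)$ for $\gamma\in\mathrm{Sym}(\Omega)$, and join $(y,\gamma)$ to $(z,g_e\gamma)$. The element $\gamma^{-1}(S)$ is constant along tight arcs, so this cover is untwisted. A cycle with a strict arc in any cover projects to one in the base. ∎

The main step is to impose a prescribed value while keeping reversibility.

**Lemma 3.** *Let $G$ be a connected untwisted network. Suppose that $\rho(y,S)\in\{1,\dots,L\}$ is strictly increasing under inclusion, constant along tight arcs, and strictly increasing along strict arcs. Let $x$ be a vertex and $a\in B_x$. Then the domains of some finite cover can be restricted to subalgebras so that the result is a reversible network in which a copy of $x$ has domain $\{a\}$.*

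*Proof.* We propagate $a$ in an infinite tree, certify reversibility there with finitely many labels, and then build a finite cover from these labels.

Let $\mathcal T$ be the tree of all walks $w$ in $G$ starting at $x$, with backtracking allowed. A walk $w$ is joined to each extension $we$. Give $w$ the domain $D(w)=\{a\}+w$, which is a subalgebra. Give the edge from $w$ to $we$ the relation of $e$, restricted to $D(w)\times D(we)$. This relation projects onto both factors, so $\mathcal T$ has its own tight and strict arcs.

Call this edge *flat* if $D(w)+e+\bar e=D(w)$. Arcs over a flat edge are arcs of $G$, with the same tightness. A *zone* is a component of $\mathcal T$ after deleting the nonflat edges. The rank of $D(w)$ increases across each nonflat edge away from the root. Hence the tree of zones has diameter less than $2L$.

We use the following observation.

> $(\ast)$ If a directed path in $\mathcal T$ leads from $(w,T)$ to $(w,T')$, then $T\subseteq T'$. If $T=T'$, all its arcs are tight.

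To prove it, induct on the length and split the path at its returns to $w$. We may assume that it crosses one edge and arrives at a set $T_1$, comes back to that endpoint with a set $T_2\supseteq T_1$, and crosses back. Write $\mathcal N$ for taking neighbors across this edge. Then $T\subseteq \mathcal N(T_1)\subseteq \mathcal N(T_2)=T'$. If $T=T'$, then $\mathcal N(T_1)=T$ and $T_2\subseteq \mathcal N(\mathcal N(T_2))=T_1$. Both crossings are then tight, and induction applies to the middle part.

**Step 1: heights are bounded.** Follow a directed path, and record the rank of its set whenever it is in a given zone $Z$. By $(\ast)$, this rank never decreases. It increases at every strict arc in $Z$, and after every completed excursion from $Z$ that contains a strict arc. So there are fewer than $L$ such events.

Root the tree of zones where the path starts. Let $F_j$ bound the number of strict arcs on a path that starts in a zone and stays in its subtree, when that subtree has height at most $j$. Allowing for one unfinished excursion, we can take $F_0=L$ and $F_j=(L+1)(F_{j-1}+2)$.

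Thus the maximum number $\operatorname{ht}(w,T)$ of strict arcs on a path from $(w,T)$ is at most $F_{2L}$. This *height* is constant along tight arcs and decreases along strict arcs.

**Step 2: labels form a finite automaton.** The *label* $\ell(w)$ consists of the endpoint of $w$, the set $D(w)$, and the function $\operatorname{ht}(w,\cdot)$. By Step 1 there are finitely many labels.

The domains in the subtree of $we$ are determined by $D(w)$ and $e$. A path from $we$ either stays in that subtree or reaches $w$, where its best continuation is given by $\operatorname{ht}(w,\cdot)$. So $\ell(we)$ is determined by $\ell(w)$ and $e$. We write it as $\ell(w)\cdot e$.

**Step 3: long walks forget their route.** Let $\alpha$ be a nonempty connected set of edges of $G$. A *tour* is a walk in $\alpha$ that uses all its edges. A walk is *$\alpha$-long* if it splits into $2L$ tours. Adding edges of $\alpha$ at either end keeps it $\alpha$-long.

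*Claim. For fixed $w$ and $\alpha$-long $u$, the label $\ell(wu)$ depends only on $\alpha$ and the endpoint of $u$.*

Form the graph on the pairs $(y,b)$, with $y$ a vertex of $\alpha$ and $b\in B_y$, whose edges are given by the relations on $\alpha$. For a union $C$ of its components, let $C_y$ be the trace of $C$ on $B_y$. Call these traces *closed*. Arcs from closed sets along $\alpha$ are tight.

Conversely, a set carried along a tour by tight arcs is closed. Indeed, since $G$ is untwisted, the sets along the tour depend only on the vertex, and every edge of $\alpha$ is tight between them.

Write $u=u_1u_2$ with $L$ tours in each part, and put $v=wu$. The rank of $D$ increases fewer than $L$ times, so some tour of $u_1$ is flat. From then on $D$ is closed. Along walks in $\alpha$, the set $D$ always meets the same components. Hence, from $wu_1$ to $v$, it is the trace of the union $C$ of the components meeting $D(w)$. This proves the claim for domains. It also shows that the segment from $wu_1$ to $v$ lies in one zone.

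For heights, let $C'\subseteq C$ be a nonempty union of components. As $t$ ranges over walks in $\alpha$, the nodes $(wt,\,C'\cap D(wt))$ are joined by tight arcs of $\mathcal T$. They have a common height $g(C')$, which does not depend on $u$.

Consider directed paths from $(v,T)$ within the subtree of $v$. Score a path by its number of strict arcs. Add $g(C')$ if it ends at the trace of $C'$ at a vertex $vt$ with $t$ a walk in $\alpha$. The best score $h^*(T)$ depends on $u$ only through $\alpha$ and its endpoint, and $h^*(T)\le\operatorname{ht}(v,T)$. It remains to prove the reverse inequality.

Take any directed path $P$ from $(v,T)$. If it never reaches $wu_1$, put $P'=P$. Otherwise, consider its first visits to the $L+1$ boundaries of the tours of $u_2$. Their ranks are nondecreasing, so two consecutive ranks agree. By Step 1, all arcs between these two visits are tight. After cancelling backtracking steps, the set is carried tightly along a reversed tour of flat edges. It is therefore the trace of some $C'$. Let $P'$ be the part of $P$ up to the second of these visits. The rest of $P$ has at most $g(C')$ strict arcs.

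In both cases, $P'$ stays in the subtree of $wu_1$. Map each vertex $v'$ of that subtree to $vt$, where $t$ is the walk in $G$ traced by the tree path from $v$ to $v'$. The upward steps of this tree path are flat, so the map preserves domains, relations and arcs. It sends $P'$ to a path in the subtree of $v$ whose score is at least the number of strict arcs of $P$. This proves the claim.

For a label $s$ at a vertex of $\alpha$, let $\Phi^\alpha_y(s)$ be the label reached from $s$ by any $\alpha$-long walk ending at $y$. For directed edges $e'$ and $e=(y,z)$ of $\alpha$, with $e'$ starting at the vertex of $s$, we have

$$\Phi^\alpha_y(s\cdot e')=\Phi^\alpha_y(s),\qquad \Phi^\alpha_y(s)\cdot e=\Phi^\alpha_z(s).\tag{1}$$

**Step 4: balanced weights.** Number the strongly connected components of the automaton $K_1,K_2,\dots$ so that transitions never decrease the index. Write $i(s)$ for the index of a label $s$. Let $\alpha_i$ be the set of edges used by transitions inside $K_i$.

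Suppose that $\alpha_i\neq\emptyset$ and $s\in K_i$. Take a closed walk at $s$ through all internal transitions, and repeat it $2L$ times. This gives an $\alpha_i$-long walk that fixes $s$. By (1), $K_i$ consists of exactly one label $\Phi^{\alpha_i}_y(s)$ at each vertex $y$ of $\alpha_i$. Moreover, every internal transition along an edge $e$ is undone by $\bar e$.

For $s\in K_i$ at $y$, define its *basin* as the set of labels $t$ at $y$ with $\Phi_y^{\alpha_i}(t)=s$. If $\alpha_i=\emptyset$, the basin is $\{s\}$. The basin contains $s$, and its other members have smaller index. For a large integer $N$, we can therefore define integers $\nu$ recursively by

$$\sum_{t\in\operatorname{basin}(s)}\nu(t)=N^{i(s)}.\tag{2}$$

Then $\nu(s)=N^{i(s)}+O(N^{i(s)-1})>0$.

Fix an edge $e=(y,z)$. Form a bipartite graph on the labels at $y$ and $z$, in which $t$ at $y$ points to $t\cdot e$ and $t'$ at $z$ points to $t'\cdot\bar e$. Each component has exactly one directed cycle. This cycle lies in some $K_i$, so it is a pair $s,s'$. The component is thus a tree with central edge $ss'$. Every noncentral label points to a label of larger index.

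We show by induction on $i$ that each component has equal weight on its two sides. By (1), the union of the basins of $s$ and $s'$ is a union of components. By (2), it has weight $N^i$ on each side. Its other components have central edges of smaller index and are balanced by induction. So the component of $ss'$ is balanced too.

**Step 5: the cover.** In each of these trees, choose edge multiplicities that sum to $\nu(t)$ at every label $t$, working inward from the leaves. Balance ensures that the two ends of the central edge require the same multiplicity. The edge leaving $t$ receives $N^{i(t)}+O(N^{i(t)-1})$, which is a positive integer for large $N$.

For every label $s$, create $\nu(s)$ copies of its vertex carrying that label. Over each edge of $G$, match the copies according to the multiplicities. This gives a finite cover. Restrict each domain to the set $D$ in its label.

Every edge of the cover joins labels of the form $\ell(w)$ and $\ell(we)$. Its restricted relation therefore projects onto both domains. The heights in the labels are constant along its tight arcs and decrease along its strict arcs. So the restricted cover is a reversible network. The label of the empty walk occurs in it and has domain $\{a\}$. ∎

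**Proof of Proposition 2.** Suppose that the support system has a ranking. We treat each component of the factor graph separately. Subdivide each edge between $c$ and $x_j$ by a vertex with the domain and ranks of $x_j$. Join it to $x_j$ by equality and to $c$ by the graph of $\pi_j$. This gives a network. For $T\subseteq B_c$,

$$\rho(c,T)\le\rho(c,\pi_j^{-1}\pi_jT)=\rho(x_j,\pi_jT),$$

with equality exactly when the arc is tight. All other arcs are tight and preserve rank. After renumbering, the ranking therefore has the properties required in Lemma 3, and it lifts to covers.

Fix a vertex $y$ and an element $b\in B_y$. Apply Lemma 2 and take a connected component. Then apply Lemma 3, Lemma 2 again, and Fact 3. We obtain a solution of a finite cover that takes the value $b$ at a copy of $y$.

The edges of a cover are perfect matchings. The empirical distributions of this solution therefore form a fractional solution within the given supports, with positive weight on $b$ at $y$. Averaging over all $(y,b)$ gives exactly the required supports. ∎

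We need one result from automata theory. A *Büchi tree constraint automaton* reads an infinite tree of fixed degree, whose nodes carry a letter from a finite alphabet and a fixed number of integers. Its transitions test Boolean combinations of $<$ and $=$ among the integers at a node and at a child. It accepts if it has a run in which every branch visits accepting states infinitely often.

**Fact 4** (Demri & Quaas, 2023, Theorem 4.16). *Nonemptiness of Büchi tree constraint automata is decidable.*

**Proof of Theorem 3.** Compute the core and the constant $k$ of bounded width. Subalgebras of $A$ and of its relations can be listed, since closure of a set $B$ need only be checked for idempotent polymorphisms of arity $|B|$.

A *ranked variable* is a subalgebra $B\subseteq A$ with a strictly increasing integer function $\rho$ on its nonempty subsets. It is free if $|B|\ge2$. A *ranked constraint* is a relation $R$ with a subalgebra $B\subseteq R$ and such a function. Its $j$-th variable is $\pi_jB$, ranked by $S\mapsto\rho(\pi_j^{-1}S)$.

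Consider the following game. Builder first chooses a finite interval of integers, which must contain all ranks he names. He then names a free ranked variable, and a *challenge* starts there.

In a challenge at $x$, Checker names $a\in A$ and Builder names $b\in B_x$. The position becomes the single pair $((x,b),a)$. Builder then repeatedly makes one of three moves.

1. He shows that the position is dead, and wins. This means that it gives some $(x',b')$ two values, changes the value of a fixed variable, or violates the recoloring condition for a ranked constraint and a supported tuple that he names.
2. He deletes a pair.
3. If there are at most $k$ pairs, he names a ranked variable $x'$ and $b'\in B_{x'}$. Checker either adds a pair $((x',b'),a')$ or, if $x'$ is free, starts a new challenge at $x'$.

Builder also wins infinite plays with infinitely many challenges. We claim that he has a winning strategy if and only if a trap exists.

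Suppose that $(Q,\lambda)$ is a trap. By Lemma 1, we may assume that its supports are subalgebras. Rank them by probability. Builder keeps track of actual variables of $Q$ and announces their ranked versions. When challenged with $a$ at $x$, he picks $b$ such that no recoloring has $f_x(b)=a$. Then $Q^\uparrow$ with the pin $(x,b)=a$ is unsatisfiable. He follows a refutation by $k$-positions while keeping the initial pair. After finitely many moves he wins, unless a new challenge starts.

Conversely, fix a winning strategy. Let $W$ be the set of ranked variables named in plays consistent with it. This set is finite, because ranks lie in the chosen interval. Let $Q$ have variable set $W$ and all ranked constraints with variables in $W$ and ranks in that interval. By Proposition 2, its support system comes from a fractional solution.

Every free $x\in W$ is challenged in some play. Let $a\in A$, and let $b$ be Builder's reply to $a$ there. If a recoloring had $f_x(b)=a$, Checker could answer according to $f$ forever without starting a new challenge. No position would be dead, and Builder would lose. So $a$ is not safe for $x$, and we have a trap.

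Finally, a strategy is a tree of bounded degree, since Checker has at most $|A|+1$ options at each turn. Give Builder's choices their own nodes, so that all of Checker's replies see the same data. Each node is described by finite control data and boundedly many integers: the two ends of the interval and the ranks currently in use. Legality of a move is a Boolean combination of order comparisons between a node and its child.

Make the challenge states accepting, and send finished plays and unused branches to an accepting sink. The resulting Büchi tree constraint automaton is computable from the template, and it is nonempty exactly when Builder has a winning strategy. By Fact 4, the existence of a trap is decidable. ∎
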